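# A Short Convergence Proof for FIARSE via Averaged Local Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (FL), each client trains part of a global model, and each parameter is averaged over the sampled clients that hold it. Wu et al. (NeurIPS 2024) state a non-convex convergence bound for their algorithm FIARSE and derive it through five lemmas. We prove this bound, with smaller constants, in about a page. The statement needs one correction: in the step-size condition $\eta_l\le\eta_s/(9L)$, the right-hand side must shrink with the number of participants and the number of local steps. An explicit example shows that the printed theorem is false without this change, and that our condition is optimal up to an absolute constant under full participation. Three other printed step-size conditions are unnecessary, and the $O(1/\sqrt T)$ corollary is recovered with its original step sizes. We also make explicit an identity used in the original proof and show that it cannot be dropped.

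## 1 Introduction

Federated learning [1] trains a shared model on data that stay with the clients. When some clients cannot store the whole model, the server can give each of them a submodel [2]. FIARSE, due to Wu et al. [3], selects submodels by parameter magnitude. In each round, $A$ of the $N$ clients take $K$ local steps with rate $\eta_l$, and the server applies their updates with rate $\eta_s$.

The main result of that paper [3, Theorem 5.4] asserts, in the notation of Sections 3 and 4, that

$$
\min_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le \frac{8N(F(x_0)-F_*)}{\eta_s\eta_lKAT}+\frac{64N}{A}\eta_s\eta_lKL\sigma^2+\frac{32N}{T}\sum_{t<T}\mathbb E\big[\delta_t^2\|x_t\|^2\big] \tag{1}
$$

whenever

$$
\eta_l\le\min\Big(\frac1{2L\sqrt{K(K+1)}},\ \frac1{6L\sqrt{(K+1)A}},\ \frac{\eta_s}{9L},\ \frac1{12L\sqrt{KN}},\ \frac{A}{32KNL\eta_s}\Big). \tag{2}
$$

The expectations are over client sampling. They are used in the original proof but suppressed in its statement.

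That proof cuts the model into nested blocks and computes hypergeometric aggregation weights. It bounds these weights by an induction on binomial coefficients, solves a recursion for the client drift, and then carries the weights through two further estimates.

We instead represent each client by a single vector, its averaged local direction. This vector equals the client's masked gradient plus a small error. The server's aggregation is linear, so the two parts can be aggregated separately. The first part is handled by symmetry, and for the second it is enough to bound an average of squares by their sum.

**Contributions.**

- **Technically**, we prove (1) from two lemmas of a few lines each. The proof uses no block decomposition, binomial coefficient or drift recursion, and no result of [3].
- **Quantitatively**, the constants $8,64,32$ become $5,48,12$. We keep the fifth condition in (2), replace the third by $A(K-1)L\eta_l\le8\eta_s$, and discard the others. If $\eta_s\ge A/(16\sqrt N)$, the entire printed range is covered.
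- **Conversely**, we show that (2) does not imply (1) in general, even for two clients that both hold the full model. The printed theorem therefore has no proof as it stands, and what we prove is the corrected statement.

## 2 Related Work

**Convergence of Submodel Training in FL.** Zhou et al. [4] analyze training with reduced models under full participation, and Wu et al. [3], the closest work to ours, add client sampling. Deng et al. [5] treat random and rolling masks with a different aggregation rule. Afzal et al. [6] use the bound of [3] to compare rules for selecting parameters. We know of no earlier simplification or correction of its proof.

**Local Updates in FL.** Combining the descent inequality with a drift estimate is the standard approach to federated averaging [7, 8]. Averaged local directions, and the absorption of a drift term into the left-hand side of its own bound, appear in [9]. Treating the remaining error as a gradient bias follows [10]. Karimireddy et al. [7] prove that client drift persists with exact gradients and full participation, and Wang et al. [9] show how aggregation can change the objective. Our counterexamples exhibit these two known effects within the hypotheses of [3].

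**Client Sampling in FL.** It is common to define local trajectories for unsampled clients as well; see, for example, [11]. Conditioning on the size of a random subsample is a textbook device, also used for partial message exchange in [12, Lemma 1]. We claim none of these tools as new. Our contribution is to arrange them so that the aggregation weights never have to be computed.

## 3 Preliminary: FIARSE

**Problem Formulation.** Client $i\in[N]$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1N\sum_iF_i$. Norms are Euclidean, and $\odot$ is the coordinatewise product. We write $\operatorname{avg}_{i\in S}$ for the arithmetic mean over $S$, with value $0$ when $S$ is empty.

**Local Training.** In round $t=0,1,\dots$, the global model $x_t$ and the capacity of client $i$ determine a threshold $\theta$. A client that can store $m<d$ parameters uses the $m$-th largest magnitude in $x_t$. Its mask and its update direction are, coordinatewise,

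$$
M_t^{(i)}(w)=\mathbf 1\{|w|\ge\theta\},\qquad
G_t^{(i)}(w)=\nabla F_i\big(w\odot M_t^{(i)}(w)\big)\odot M_t^{(i)}(w)\odot\Big(1+\frac{2|w|\theta}{(|w|+\theta)^2}\Big).
$$

A client with the full model has $\theta=0$ and $G_t^{(i)}=\nabla F_i$. For every client, sampled or not, define

$$
w_0=x_t,\qquad w_{k+1}=w_k-\eta_lG_t^{(i)}(w_k),\qquad v_i=\frac1K\sum_{k<K}G_t^{(i)}(w_k).
$$

Coordinates outside the initial mask never move and do not affect the directions. Starting from the masked model, as an implementation does, therefore gives the same $v_i$.

**Aggregation on Server.** Let $S_c=\{i:M_t^{(i)}(x_t)_c=1\}$ be the set of *holders* of coordinate $c$ in round $t$. The server draws a uniform $A$-element set $\mathcal A\subseteq[N]$, independently of the past. As in [3, Appendix C.1], it sets

$$
x_{t+1}=x_t-\eta_s\eta_lK\,\mathsf{Agg}(v),\qquad \mathsf{Agg}(v)_c=\operatorname*{avg}_{i\in\mathcal A\cap S_c}v_{i,c}.
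$$

## 4 Convergence Analysis

The following assumptions are required for all clients and all rounds.

**Assumption 4.1 (Smoothness).** The maps $\nabla F_i$ and $G_t^{(i)}$ are $L$-Lipschitz.

**Assumption 4.2 (Heterogeneity).** $\sum_c\operatorname{avg}_{i\in S_c}\big(\partial_cF_i(x_t)-\partial_cF(x_t)\big)^2\le\sigma^2$.

**Assumption 4.3 (Masking Error).** $\big\|G_t^{(i)}(x_t)-\nabla F_i(x_t)\odot M_t^{(i)}(x_t)\big\|\le\delta_t\|x_t\|$.

**Assumption 4.4 (Holder Average).** $\operatorname{avg}_{i\in S_c}\partial_cF_i(x_t)=\partial_cF(x_t)$ for every $c$.

Assumption 4.1 is Assumption 5.1 of [3], which is applied there both to the clients' masks and to the all-ones mask. Assumption 4.2 follows by summing their Assumption 5.2 over blocks, and Assumption 4.3 is their Assumption 5.3.

Assumption 4.4 is not listed as an assumption in [3]. It enters the main proof [3, Appendix C.3] as the definition of the blocks of $\nabla F$. Proposition 5.2 below shows that it is a real hypothesis.

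**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold, let $F\ge F_*$, and choose $\eta_l,\eta_s>0$ with*

$$
\eta_l\le\frac{A}{32KNL\eta_s},\qquad A(K-1)L\eta_l\le8\eta_s. \tag{3}
$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le \frac{5N(F(x_0)-F_*)}{\eta_s\eta_lKAT}+\frac{48N}{A}\eta_s\eta_lKL\sigma^2+\frac{12N}{T}\sum_{t<T}\mathbb E\big[\delta_t^2\|x_t\|^2\big]. \tag{4}
$$

*In particular, (1) holds.*

Appendix A contains the complete proof. Substituting the step sizes of [3, Corollary 5.5] recovers that result.

**Corollary 4.6.** *Let Assumptions 4.1–4.4 hold and let $F\ge F_*$. Take $\eta_s=1$ and $\eta_l=1/(K\sqrt T)$, where $\sqrt T\ge L\max(32N/A,\,A/8)$. Then*

$$
\min_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac NA\cdot\frac{5(F(x_0)-F_*)+48L\sigma^2}{\sqrt T}+\frac{12N}{T}\sum_{t<T}\mathbb E\big[\delta_t^2\|x_t\|^2\big].
$$

**Remark 4.7.** The printed conditions (2) imply (3) in each of two cases.

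- If $A(K-1)\le72$, the third condition in (2) gives $A(K-1)L\eta_l\le8\eta_s$.
- If $\eta_s\ge A/(16\sqrt N)$, the fifth gives $AKL\eta_l\le A^2/(32N\eta_s)\le8\eta_s$.

For $\eta_s\ge1$, the second case includes every system with $N\le256$, and hence the client counts in the experiments of [3].

## 5 Counterexamples

The next two propositions, proved in Appendix B, account for the differences between Theorem 4.5 and the printed statement. Both examples satisfy the heterogeneity bound at every point of $\mathbb R^d$, as [3] requires.

### 5.1 The Step-Size Condition

**Proposition 5.1.** *Let $A=N\ge2$, $K\ge2$, and*

$$
\frac{6\cdot10^4\,\eta_s}{AKL}\le\eta_l\le\frac1{2KL}. \tag{5}
$$

*There is an instance with $d=2$ and bounded $F$ that satisfies Assumptions 4.1–4.4 with $\delta_t=0$, and for which (1) fails for all large $T$.*

The upper bound in (5) follows from (2). Under full participation, the second condition in (3) therefore locates, up to an absolute constant, the part of the printed range on which (1) is valid. For example, with $L=1$, each of the following choices satisfies both (2) and (5):

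- $A=N=2$, $K=10^6$, $\eta_l=10^{-7}$ and $\eta_s=10^{-6}$. Here the instance is plain federated averaging, without masks or randomness.
- $A=N=K=2\cdot10^6$, $\eta_l=1/(32K)$ and $\eta_s=1$.

The missing factors can be traced in the original argument. The proof of [3, Lemma C.3] unrolls a recursion $a_{k+1}\le(1+2/K)a_k+c$ but keeps only one term of the geometric sum, which loses a factor of order $K$. The main proof then carries the term $36K^2A\eta_s\eta_l^3L^2\sigma^2$ forward without its factor $A$.

### 5.2 The Holder Average

**Proposition 5.2.** *There is an instance with $A=N=2$, $L=1$ and bounded $F$ that satisfies Assumptions 4.1–4.3 with $\delta_t=0$, and for which (1) fails for all large $T$ whenever $\eta_s\eta_lK<1/64$.*

## 6 Conclusion

Once each client is represented by its averaged local direction, the convergence bound of FIARSE follows from a symmetry argument and one descent inequality. The proof does not use the threshold rule or the nesting of masks, so it applies to other extraction rules that satisfy the same assumptions.

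One limitation concerns sharpness. We have not optimized the constants $8$ in (3) and $6\cdot10^4$ in (5), and we show that the corrected condition is necessary only for $A=N$.

## A Proof of Theorem 4.5

Put $p=A/N$, $\eta=\eta_s\eta_lK$ and $\rho=(K-1)L\eta_l$. The conditions (3) give

$$
L\eta\le\frac p{32},\qquad A\rho^2\le8\eta_s\rho\le8L\eta,\qquad\text{and hence}\qquad\rho\le\frac12. \tag{6}
$$

### A.1 Useful Lemmas

**Lemma A.1.** *Let $G$ be $L$-Lipschitz, let $w_{k+1}=w_k-\eta_lG(w_k)$, and let $\rho\le\frac12$. Then*

$$
\Big\|\frac1K\sum_{k<K}G(w_k)-G(w_0)\Big\|\le\rho\,\|G(w_0)\|.
$$

*Proof.* Let $B=\max_{k<K}\|G(w_k)\|$. For $k<K$ we have $\|G(w_k)-G(w_0)\|\le kL\eta_lB$. Thus $B\le\|G(w_0)\|+\rho B$, so $B\le2\|G(w_0)\|$. The average of $kL\eta_lB$ over $k<K$ is $\rho B/2$. ∎

**Lemma A.2.** *For fixed vectors $z_1,\dots,z_N\in\mathbb R^d$:*

- *(a)* $\ \mathbb E\,\mathsf{Agg}(z)_c=\Pr(\mathcal A\cap S_c\ne\emptyset)\operatorname{avg}_{i\in S_c}z_{i,c}$;
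- *(b)* $\ \mathbb E\|\mathsf{Agg}(z)\|^2\le\sum_c\operatorname{avg}_{i\in S_c}z_{i,c}^2$;
- *(c)* $\ \mathbb E\|\mathsf{Agg}(z)\|^2\le p\sum_i\|z_i\|^2$.

*Proof.* Given its size, $\mathcal A\cap S_c$ is a uniform subset of $S_c$, which proves (a). Next,

$$
\mathsf{Agg}(z)_c^2\le\operatorname*{avg}_{i\in\mathcal A\cap S_c}z_{i,c}^2\le\sum_{i\in\mathcal A}z_{i,c}^2.
$$

Sum over $c$ and take expectations. Applying (a) to the middle expression gives (b), and using $\Pr(i\in\mathcal A)=p$ in the last gives (c). ∎

### A.2 Main Proof of Theorem 4.5

Fix a round $t$ and condition on the past. Write

$$
g=\nabla F(x_t),\qquad h_i=\nabla F_i(x_t)\odot M_t^{(i)}(x_t),\qquad\varepsilon=\delta_t\|x_t\|.
$$

By linearity, $x_{t+1}=x_t-\eta(u+r)$, where $u=\mathsf{Agg}(h)$ and $r=\mathsf{Agg}(v-h)$.

**The gradient part.** Let $\hat g_c=g_c\mathbf 1\{\mathcal A\cap S_c\ne\emptyset\}$. Assumption 4.4 and Lemma A.2(a) give

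$$
\mathbb E\langle g,u\rangle=\mathbb E\|\hat g\|^2\ge p\|g\|^2. \tag{7}
$$

The inequality holds because, by Assumption 4.4, each coordinate with $g_c\ne0$ has a holder, who is sampled with probability $p$. By Lemma A.2(b) and Assumptions 4.4 and 4.2,

$$
\mathbb E\|u\|^2\le H:=\sum_c\operatorname*{avg}_{i\in S_c}h_{i,c}^2=\|g\|^2+\sum_c\operatorname*{avg}_{i\in S_c}(h_{i,c}-g_c)^2\le\|g\|^2+\sigma^2. \tag{8}
$$

**The error part.** Assumption 4.3 and Lemma A.1 give

$$
\|v_i-h_i\|\le\varepsilon+\rho(\|h_i\|+\varepsilon)\le\tfrac32\varepsilon+\rho\|h_i\|.
$$

Also $\sum_i\|h_i\|^2\le NH$, since $h_{i,c}=0$ for $i\notin S_c$ and $|S_c|\le N$. Hence Lemma A.2(c) yields

$$
\mathbb E\|r\|^2\le p\sum_i\big(\tfrac92\varepsilon^2+2\rho^2\|h_i\|^2\big)\le\tfrac92A\varepsilon^2+2A\rho^2H\le\tfrac92A\varepsilon^2+16L\eta H, \tag{9}
$$

where the last step uses (6).

**Descent.** The vector $r$ vanishes on coordinates with no sampled holder, so

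$$
-\langle g,r\rangle=-\langle\hat g,r\rangle\le\tfrac12\|\hat g\|^2+\tfrac12\|r\|^2.
$$

Apply the $L$-smoothness of $F$, then (7)–(9) and $\frac12+L\eta\le\frac{17}{32}$:

$$
\begin{aligned}
\frac{\mathbb EF(x_{t+1})-F(x_t)}{\eta}
&\le-\mathbb E\langle g,u+r\rangle+\frac{L\eta}2\,\mathbb E\|u+r\|^2\\
&\le-\frac12\mathbb E\|\hat g\|^2+L\eta\,\mathbb E\|u\|^2+\Big(\frac12+L\eta\Big)\mathbb E\|r\|^2\\
&\le-\frac p2\|g\|^2+\frac{19}2L\eta\big(\|g\|^2+\sigma^2\big)+\frac{12}5A\varepsilon^2\\
&\le-\frac p5\|g\|^2+\frac{19}2L\eta\sigma^2+\frac{12}5A\varepsilon^2.
\end{aligned}
$$

The last line uses $\frac{19}2L\eta\le\frac{19}{64}p\le\frac3{10}p$. Take total expectations, sum over $t<T$, and use $F(x_T)\ge F_*$. Multiplying by $5/(pT)$ gives (4). ∎

## B Proofs of the Counterexamples

This appendix is not needed for Theorem 4.5.

Let $\chi$ be the odd $C^1$ function whose derivative on $[0,\infty)$ interpolates linearly between the points

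$$
(0,1),\quad(1,1),\quad(3,-1),\quad(\tfrac72,-1),\quad(\tfrac92,0)
$$

and vanishes afterwards. Then $\chi(y)=y$ for $|y|\le1$ and $\chi(y)=0$ for $|y|\ge\frac92$. Moreover $|\chi|\le2$, $|\chi'|\le1$, and $\chi'$ is $1$-Lipschitz.

In both examples the model is $(\alpha,y)\in\mathbb R^2$ and starts at $x_0=(2\pi,0)$. A *small* client stores one parameter, so at $x_0$ its threshold is $2\pi$ and it holds only $\alpha$. We show that the server never leaves $x_0$. The thresholds and holders are therefore the same in every round.

### B.1 Proof of Proposition 5.1

Multiplying the losses by a positive constant and dividing $\eta_l$ by it preserves the iterates and (5), and scales both sides of (1) equally. We may thus assume $L=3$. Put $s=K\eta_l\le\frac16$ and $b=2\pi/s$. For a number $\kappa\in[-1,1]$ chosen below, define

$$
F(\alpha,y)=(\kappa-\cos\alpha)\chi(y),\qquad F_1=F+b\alpha,\qquad F_2=F-b\alpha,\qquad F_i=F\quad(i\ge3).
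$$

Clients 1 and 2 hold the full model, and the others are small.

**The assumptions hold.** We have

$$
\nabla F=\big(\chi(y)\sin\alpha,\ (\kappa-\cos\alpha)\chi'(y)\big).
$$

The Lipschitz constants of its two components in the two variables are bounded by the entries of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. This matrix has norm $3$, so every $\nabla F_i$ is $3$-Lipschitz.

The direction of a small client vanishes everywhere. Indeed, if $|y|\ge2\pi$, then $\nabla F=0$ at the masked point. If $|y|<2\pi$, then $y$ is masked and $\partial_\alpha F(\cdot,0)=0$. This proves Assumption 4.1. Since $\partial_\alpha F(x_0)=0$, Assumption 4.3 holds at $x_0$ with $\delta_t=0$.

Finally, $\nabla F_i-\nabla F$ equals $(\pm b,0)$ for $i=1,2$ and vanishes otherwise. Assumptions 4.2 and 4.4 therefore hold at every point, with $\sigma^2=2b^2/N$.

**The server does not move.** Let $(\alpha_k,y_k)$, $0\le k\le K$, be the local trajectory of client 1. Since $|\partial_yF|\le2$, we have $|y_k|\le2s\le\frac13$. Consequently

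$$
\alpha_{k+1}=\alpha_k-\frac{2\pi}K-\eta_ly_k\sin\alpha_k,\qquad y_{k+1}=y_k-\eta_l(\kappa-\cos\alpha_k),
$$

and $|\alpha_k-2\pi(1-k/K)|\le s/3\le\frac1{18}$. For $K\ge2$ we have $\sum_{k<K}\cos(2\pi k/K)=0$. Hence the continuous function

$$
m(\kappa)=\frac1K\sum_{k<K}\cos\alpha_k
$$

maps $[-1,1]$ into $[-\frac1{18},\frac1{18}]$. By the intermediate value theorem, we can choose $\kappa$ with $\kappa=m(\kappa)$. Then $y_K=-s(\kappa-m(\kappa))=0$.

Client 2 follows the mirrored trajectory $(4\pi-\alpha_k,y_k)$. The two updates of $\alpha$ cancel, both updates of $y$ vanish, and the small clients do not move. Thus $x_t=x_0$ for all $t$.

**The bound fails.** The left-hand side of (1) equals $(1-\kappa)^2\ge(17/18)^2>0.89$. By (5), $Ns\ge2\cdot10^4\,\eta_s$. As $T\to\infty$, the right-hand side of (1) tends to

$$
64\cdot3\eta_ss\cdot\frac{2b^2}N=\frac{1536\pi^2\eta_s}{Ns}<0.76.\qquad∎
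$$

### B.2 Proof of Proposition 5.2

Let client 1 hold the full model with $F_1=0$, and let client 2 be small with $F_2=\chi(y)$. Both directions vanish everywhere, because $\chi'(y)=0$ whenever $|y|\ge2\pi$. Hence $x_t=x_0$ for all $t$.

Here $F=\chi(y)/2$, and Assumptions 4.1–4.3 hold with $L=1$, $\sigma^2=\frac14$ and $\delta_t=0$. The left-hand side of (1) equals $\frac14$, while the right-hand side tends to $16\eta_s\eta_lK<\frac14$. ∎
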